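# Refinement with Three Secrets Is as Hard as Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract:** The average-case refinement order of Quantitative Information Flow (QIF), also known as the Blackwell order, says when one mechanism can replace another without helping any adversary. For two secrets it can be checked by comparing trade-off curves, as is customary in Differential Privacy (DP). For more secrets, the general method is to solve a linear program. We show that three secrets already carry the full difficulty of linear programming: every polytope is affinely isomorphic to the set of post-processings between two channels with three secrets. Three consequences follow for exact refinement on three secrets. First, it is P-complete, and it has a strongly polynomial algorithm iff linear feasibility has one. Second, every constant-depth circuit of polynomial and sign gates that decides it, for $N$ outputs, has size $2^{\Omega(\sqrt N)}$. Third, for loop-free probabilistic programs it is EXP-complete, even if every failure gives some adversary an advantage of $2^{-S}$, where $S$ is the size of the programs. For any fixed $\varepsilon>0$, these lower bounds hold for $\varepsilon$-locally private mechanisms that are already ordered by max-case refinement and by all binary tests. With two secrets, polynomial-size constant-depth circuits exist, and the problem for programs lies in the counting hierarchy.

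**Keywords:** quantitative information flow; differential privacy; refinement; Blackwell order; computational complexity

## 1. Introduction

Mechanisms that protect sensitive data are regularly optimised, re-implemented and replaced, and each change raises the question of whether the new mechanism $B$ is as safe as the old one $A$. Differential Privacy (DP) usually answers by comparing privacy parameters. Quantitative Information Flow (QIF) asks for more, namely that no adversary gains more from $B$ than from $A$. This is the *average-case refinement* order $A\sqsubseteq^{\rm avg}B$, and it holds exactly when $B$ is a post-processing of $A$ [2–4].

Chatzikokolakis, Fernandes and Palamidessi [1] connected the two views through two weaker orders, $\sqsubseteq^{\max}$ and $\sqsubseteq^{\rm prv}$, and showed that a smaller $\varepsilon$ is often not enough for refinement. Refinement therefore has to be verified. They verify $\sqsubseteq^{\rm avg}$ by writing down both channel matrices and solving a linear or quadratic program, and they point out that the matrices may be too large to construct.

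With two secrets there is a much better method. By a theorem of Blackwell [4], it suffices to compare two curves, which are the trade-off functions of $f$-DP [5]. Recent comparisons of local DP protocols rely on this fact [6]. It is natural to look for a similar criterion for three or more secrets, but the obvious candidates fail.

**Example 1.** *Both of the following mechanisms reveal the secret half of the time. Otherwise, $A$ names a wrong value and $B$ runs randomised response.*

$$
\begin{array}{c|cccccc}A&y_1&y_2&y_3&y_4&y_5&y_6\\\hline
x_1&\frac12&0&0&0&\frac14&\frac14\\
x_2&0&\frac12&0&\frac14&0&\frac14\\
x_3&0&0&\frac12&\frac14&\frac14&0\end{array}
\qquad
\begin{array}{c|cccccc}B&z_1&z_2&z_3&z_4&z_5&z_6\\\hline
x_1&\frac12&0&0&\frac13&\frac1{12}&\frac1{12}\\
x_2&0&\frac12&0&\frac1{12}&\frac13&\frac1{12}\\
x_3&0&0&\frac12&\frac1{12}&\frac1{12}&\frac13\end{array}
$$

*On the secrets $x_1,x_2$, we obtain $B$ from $A$ by sending $y_1,y_2,y_5,y_4$ to $z_1,z_2,z_4,z_5$, and $y_6$ to a uniform element of $\{z_4,z_5,z_6\}$. By symmetry, $B$ is safer on every pair of secrets. Max-case refinement also holds, since $A$ can reveal each secret. Yet a uniformly chosen secret is guessed with probability $3/4$ under $A$ and $5/6$ under $B$.*

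One could hope to repair the criterion by adding more tests. One could also hope to reason about the code of the mechanisms instead of their matrices.

**Example 2.** *Consider two probabilistic programs that read one of three secret values and print a long string. Their matrices have exponentially many columns. Their DP guarantees can nevertheless be checked in polynomial space, by going through the outputs one at a time [7]. A post-processing, in contrast, has to account for all outputs simultaneously.*

In this paper, we show that both hopes meet a fundamental obstacle. Any linear program can be hidden in the comparison of two mechanisms on three secrets.

### 1.1. Contribution

- We prove that refinement on three secrets is *universal*. A system of $m$ linear equations in $n$ variables ranging over $[0,1]$ is encoded by two channels with $O(mn)$ outputs, whose post-processings are its solutions. If the system is far from feasible, an explicit adversary prefers $B$ (Theorem 1).
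- We deduce that the problem is P-complete, and that it has a strongly polynomial algorithm iff linear feasibility has one (Corollary 2).
- We prove, with no complexity assumption, that it has no closed-form criterion, in the sense of a polynomial-size constant-depth circuit of polynomial and sign gates (Theorem 2).
- We prove that it is EXP-complete for loop-free programs, even with an inverse-exponential gap (Theorem 3).
- We locate the other cases. Closed-form criteria exist for $\sqsubseteq^{\rm avg}$ on two secrets, for $\sqsubseteq^{\max}$ on any fixed number of secrets, and for $\sqsubseteq^{\rm prv}$ (Proposition 1). For programs with unrestricted secrets, $\sqsubseteq^{\max}$ is EXP-complete (Proposition 3).

### 1.2. Related Work

It has long been known that two-action decision problems do not characterise the Blackwell order on three states, or equivalently that one-dimensional projections do not characterise the convex order in the plane [8–10]. Johansen [11] showed that extremal convex functions are dense among planar convex functions, which rules out a small fixed family of tests. These results do not exclude tests that are computed from the two channels. Dahl [12] studied the polytope of post-processings between two matrices. We are not aware of an earlier universality or hardness result for refinement on a bounded number of secrets.

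The closest result in spirit is due to De Loera and Onn [13], who showed that every rational polytope is an $r\times c\times3$ transportation polytope. There, one may prescribe a line sum for each of the $rc$ pairs, and so forbid or bound any pair. In our problem, any output of $A$ may be sent to any output of $B$, and all restrictions must come from the positions of the posteriors in the plane.

For programs, Yasuoka and Terauchi [14] showed that comparing the leakage of *deterministic* loop-free programs under all priors is coNP-complete. Gaboardi, Nissim and Purser [7] showed that verifying $\varepsilon$-DP of probabilistic loop-free programs is $\mathrm{coNP}^{\#\mathrm P}$-complete, and placed $(\varepsilon,\delta)$-DP in $\mathrm{coNP}^{\#\mathrm P^{\#\mathrm P}}$.

We use several known ideas. That a tight convex function confines a martingale coupling to its affine pieces is a basic principle of martingale transport [15], and our pieces form a power diagram [16]. Encoding circuits by linear constraints goes back to [17]. The circuit lower bound follows Mulmuley's parametric method [18], applied to the tent-map approximation of the parabola [19]. The gap in Theorem 3 comes from refereed games [20] and their linear programs [21,22]. The new ingredient is the construction of Section 3.

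### 1.3. Plan of the Paper

Section 2 recalls the refinement orders. Section 3 presents the universality theorem and its construction. Sections 4 and 5 apply it to matrices and to programs, and Section 6 concludes.

Note: All proofs are collected in the appendices.

## 2. Refinement Orders

### 2.1. Channels and Vulnerability

A *channel* $C$ from a finite set of secrets $\mathcal X$ to a finite set of outputs is a row-stochastic matrix. We write $C_y$ for its column $y$. It satisfies *$\varepsilon$-local differential privacy* ($\varepsilon$-LDP) if $C_{x,y}\le e^\varepsilon C_{x',y}$ for all $x,x',y$. An adversary is given by a prior $\pi$ and a gain function $g(w,x)$, where $w$ ranges over finitely many actions. The posterior vulnerability is

$$V_g[\pi,C]:=\sum_y\max_w\sum_x\pi_xC_{x,y}\,g(w,x).$$

### 2.2. Refinement

Let $A$ and $B$ be channels on $\mathcal X$, with outputs $\mathcal Y$ and $\mathcal Z$. A *witness* is a channel $R$ such that $AR=B$. We write $A\sqsubseteq^{\rm avg}B$ if a witness exists. This is equivalent to $V_g[\pi,A]\ge V_g[\pi,B]$ for all $\pi$ and $g$ [3,4]. With $\pi^u$ the uniform prior, we measure a failure of refinement by

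$$\mathrm{Adv}(A,B):=\sup_{0\le g\le1}\ V_g[\pi^u,B]-V_g[\pi^u,A].$$

The two orders introduced in [1] can be stated as follows.

- $A\sqsubseteq^{\max}B$ iff every column of $B$ is a non-negative combination of columns of $A$.
- $A\sqsubseteq^{\rm prv}B$ iff $d_A\ge d_B$. Here $d_C(x,x'):=\max_y|\ln(C_{x,y}/C_{x',y})|$, ignoring the outputs at which both entries vanish.

We also use the classical comparison by binary tests [4,10].

**Definition 1.** *$A\sqsubseteq^{\rm bin}B$ iff for every $\mathcal S\subseteq\mathcal Z$ there is $r\in[0,1]^{\mathcal Y}$ such that $\sum_{z\in\mathcal S}B_z=Ar$.*

In words, every yes/no test on the output of $B$ can be matched, on all secrets at once, by a test on the output of $A$. Hence $B$ is at least as safe against every adversary with two actions. It also has at least as good a trade-off function, and $(\varepsilon,\delta)$ guarantees, for every pair of secrets or of distributions on secrets. From the definitions and [1],

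$$A\sqsubseteq^{\rm avg}B\ \Rightarrow\ A\sqsubseteq^{\rm bin}B\ \Rightarrow\ A\sqsubseteq^{\max}B\ \Rightarrow\ A\sqsubseteq^{\rm prv}B.$$

## 3. Universality of Average-Case Refinement

### 3.1. The Universality Theorem

For $M\in[-1,1]^{m\times n}$ and $b\in[-1,1]^m$, let

$$P:=\{\xi\ge0\mid M\xi=b\},\qquad \rho:=\min_{\xi\ge0}\|M\xi-b\|_\infty .$$

Let $D$ be the least power of two with $D\ge\max(2^{10},m+n+4)$.

**Theorem 1.** *Let $m,n\ge1$ and $0<\varepsilon\le1$. There is an explicit affine map sending each such $(M,b)$ to a pair of channels $A,B$, with three secrets and at most $3(m+3)(n+4)$ outputs each, such that:*

1. *$A$ and $B$ satisfy $\varepsilon$-LDP, and $A\sqsubseteq^{\rm bin}B$.*
2. *A scaled coordinate projection maps the set of witnesses injectively into $P$, and its image contains $P\cap[0,1]^n$.*
3. *$\mathrm{Adv}(A,B)\ge\varepsilon\rho/D^{20}$.*

After adding slack variables and rescaling, every polytope has the form $P\subseteq[0,1]^n$. This gives the following.

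**Corollary 1.** *Every polytope is affinely isomorphic to the set of witnesses between two channels with three secrets.*

### 3.2. The Construction

With three secrets, a column is a weighted point in the plane. A witness splits the points of $A$ into groups, one for each output of $B$, and each group must have a prescribed mass and barycenter.

We let the outputs of $B$ be the cells of a slightly deformed grid, and we place the outputs of $A$ on the borders between cells. A witness will be forced to share each point between its two neighbouring cells. The masses and the horizontal coordinates of the barycenters then force one and the same amount $\xi_j$ to pass through all cells of column $j$. The vertical coordinates impose one linear equation per row, whose coefficients are the heights of the cells. These heights are ours to choose.

**Data.** Set $k=m+2$, $J=\{1,\dots,n+4\}$, $L=8D^2$ and $\theta=D^{-4}$. We write $*$ for the column $n+1$, and call the columns $n+2,n+3,n+4$ *spare*. For $0\le i\le k+1$ and $j\in J$, define $h_{ij}$ by

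$$h_{0j}=h_{k+1,j}=j^2,\qquad h_{i+1,j}=M_{ij}/D\ \ (1\le i\le m,\ j\le n),\qquad h_{i+1,*}=b_i/D\ \ (1\le i\le m),$$

and $h_{ij}=0$ otherwise. In particular, rows $1$ and $k$ of $h$ vanish.

**Cells.** The set $\mathcal Z$ consists of the *grid cells* $(i,j)$, for $1\le i\le k$ and $j\in J$, and two cells $\mathsf{bot}$ and $\mathsf{top}$. We read $(0,j)$ as $\mathsf{bot}$ and $(k+1,j)$ as $\mathsf{top}$. Each cell has a cost function on the plane:

$$c_{(i,j)}(u,v)=(u-j)^2+L(v-i)^2+h_{ij}\quad(1\le i\le k),$$
$$c_{\mathsf{bot}}(u,v)=u^2+Lv^2,\qquad c_{\mathsf{top}}(u,v)=u^2+L(v-k-1)^2 .$$

The function $\ell_z:=c_z-u^2-Lv^2$ is affine for every $z$.

**Points.** Each point $y$ lies between two cells, $\mathrm{lo}(y)$ and $\mathrm{hi}(y)$.

- For $0\le i\le k$ and $j\in J$, the point $p_{ij}=(j,\eta_{ij})$ has $\mathrm{lo}=(i,j)$ and $\mathrm{hi}=(i+1,j)$, where
$$\eta_{ij}=i+\tfrac12+\frac{h_{i+1,j}-h_{ij}}{2L}.$$
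- For $1\le i\le k$ and $1\le j<n+4$, the points $q_{ij}=(\zeta_{ij},i+\frac14)$ and $q'_{ij}=(\zeta_{ij},i-\frac14)$ have $\mathrm{lo}=(i,j)$ and $\mathrm{hi}=(i,j+1)$, where
$$\zeta_{ij}=j+\tfrac12+\frac{h_{i,j+1}-h_{ij}}2 .$$

All points lie in $[0,D]^2$, and

$$|\eta_{ij}-i-\tfrac12|\le\tfrac1{16},\qquad|\zeta_{ij}-j-\tfrac12|\le\tfrac1D.\tag{1}$$

Let $p_*:=p_{0,*}$, and let $\mathcal Y$ be the set of all points except $p_*$. The points $p_{01},\dots,p_{0n}$ are called *bound*, and the other points of $\mathcal Y$ are *free*. Let $R^0$ be the channel from $\mathcal Y$ to $\mathcal Z$ that sends a bound point to $\mathsf{bot}$, and a free point $y$ to $\mathrm{lo}(y)$ or $\mathrm{hi}(y)$ with probability $1/2$ each.

**Channels.** For $y=(u,v)$, write $\hat y=(1,u,v)$. We identify an affine function $f$ on the plane with the linear function on $\mathbb R^3$ given by $f(\hat y)=f(y)$. Define

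$$\beta_z:=\sum_{y\in\mathcal Y}R^0_{y,z}\,\hat y+\theta\big(\mathbf 1[z=(1,*)]-\mathbf 1[z=\mathsf{bot}]\big)\,\hat p_* .\tag{2}$$

Note that $\sum_z\beta_z=\sum_y\hat y$. Let $(\bar u,\bar v)$ be the centroid of $\mathcal Y$, let $\lambda=\varepsilon/(4D)$, and consider the invertible linear map

$$\Lambda(a,u,v):=\tfrac1{|\mathcal Y|}\big(a,\ a+\lambda(u-a\bar u),\ a+\lambda(v-a\bar v)\big).$$

The two channels have columns $A_y:=\Lambda\hat y$ and $B_z:=\Lambda\beta_z$. Thus, a channel $R$ is a witness iff

$$\sum_{y\in\mathcal Y}R_{y,z}\,\hat y=\beta_z\qquad\text{for all }z\in\mathcal Z.\tag{3}$$

### 3.3. Properties of the Construction

The first lemma says that each point lies on the border of exactly two cells.

**Lemma 1.** *For $y\in\mathcal Y\cup\{p_*\}$, we have $\ell_{\mathrm{lo}(y)}(y)=\ell_{\mathrm{hi}(y)}(y)$, and $\ell_z(y)\ge\ell_{\mathrm{hi}(y)}(y)+\frac12$ for every other cell $z$.*

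The second one identifies the witnesses.

**Lemma 2.** *The map $R\mapsto\big(R_{p_{0j},(1,j)}/\theta\big)_{j\le n}$ sends the channels satisfying (3) injectively into $P$. Its image contains $P\cap[0,1]^n$.*

The third one shows that binary tests cannot tell whether $P$ is empty.

**Lemma 3.** *For every $\mathcal S\subseteq\mathcal Z$ there is $r\in[0,1]^{\mathcal Y}$ with $\sum_{z\in\mathcal S}\beta_z=\sum_yr_y\hat y$.*

The last one provides an adversary who can, and who has one action per cell.

**Lemma 4.** *There are linear functions $G_z$ on $\mathbb R^3$, for $z\in\mathcal Z$, with coefficients at most $10D^8$ in absolute value, such that*

$$\sum_zG_z(\beta_z)-\sum_{y\in\mathcal Y}\max_zG_z(\hat y)\ \ge\ \frac{\rho}{16D^7}.$$

## 4. Verifying Refinement between Matrices

### 4.1. Equivalence with Linear Programming

Refinement is decided by linear programming, hence in polynomial time [23]. Theorem 1 gives the converse reduction. Recall that an algorithm on rational inputs is *strongly polynomial* if it uses a number of arithmetic operations polynomial in the dimensions, on numbers of polynomial size. The existence of such an algorithm for linear feasibility is the rational form of Smale's ninth problem [24].

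**Corollary 2.** *Deciding $A\sqsubseteq^{\rm avg}B$ for rational channels with three secrets is P-complete under logspace reductions. It has a strongly polynomial algorithm iff linear feasibility has one. For any fixed $\varepsilon>0$, both statements remain true under the promise that $A,B$ satisfy $\varepsilon$-LDP and $A\sqsubseteq^{\rm bin}B$.*

### 4.2. Closed-Form Criteria

To prove that there is no analogue of the trade-off curve, we need a general notion of a closed-form test.

**Definition 2.** *A* criterion *of size $s\ge2$ and depth $\tau$ is an acyclic circuit with at most $s$ gates and depth at most $\tau$, whose inputs are the entries of $A$ and $B$. A gate computes either the sign of an earlier value, or a real polynomial of degree at most $s$ in any number of earlier values. The output is a sign gate, and the criterion accepts if it is positive.*

In constant depth and polynomial size, a criterion can take sums, products, maxima and Boolean combinations over all outputs, and it can sort. In particular, it can build polynomially many gain functions from the two matrices by such operations, and compare the resulting vulnerabilities. This suffices in the following cases.

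**Proposition 1.** *Criteria of constant depth and polynomial size exist for $\sqsubseteq^{\rm avg}$ on two secrets, for $\sqsubseteq^{\max}$ on any fixed number of secrets, and for $\sqsubseteq^{\rm prv}$ on any number of secrets.*

It does not suffice for $\sqsubseteq^{\rm avg}$ on three secrets.

**Theorem 2.** *There is $c>0$ such that the following holds for all large $N$ and all $\varepsilon>0$. Suppose that a criterion of size $s$ and depth $\tau$ decides $A\sqsubseteq^{\rm avg}B$ for all $\varepsilon$-LDP channels with three secrets and $N$ outputs that satisfy $A\sqsubseteq^{\rm bin}B$. Then*

$$\tau^2\log s\ \ge\ c\sqrt N .$$

Thus, constant depth requires size $2^{\Omega(\sqrt N)}$. Even polylogarithmic depth requires size $2^{N^{1/2-o(1)}}$.

## 5. Verifying Refinement between Programs

A *program* is a Boolean circuit whose inputs are the bits of the secret and independent fair coins. This is equivalent to a loop-free probabilistic Boolean program [7]. We identify a program with its channel.

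### 5.1. Average-Case Refinement

**Theorem 3.** *Deciding $A\sqsubseteq^{\rm avg}B$ for programs is EXP-complete. More precisely, fix $\varepsilon>0$ and consider programs with three secrets and total size $S$, which satisfy $\varepsilon$-LDP and $A\sqsubseteq^{\rm bin}B$. It is EXP-hard to distinguish the case $A\sqsubseteq^{\rm avg}B$ from the case $\mathrm{Adv}(A,B)\ge2^{-S}$.*

By the time hierarchy theorem, there is $c>0$ such that no algorithm solves this problem in time $O(2^{S^c})$. This is unconditional, whereas a polynomial-time verifier for DP of programs would exist if P = PSPACE.

The theorem also limits deductive verification. Unless PSPACE = EXP, no sound and complete proof system for refinement, or for its failure, has polynomial-size proofs that can be checked in polynomial space. This includes systems whose side conditions are discharged by exact model counting.

### 5.2. Max-Case and Privacy-Based Refinement

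**Proposition 2.** *For programs, the three problems of Proposition 1 lie in the counting hierarchy CH, and hence in PSPACE.*

**Proposition 3.** *Deciding $A\sqsubseteq^{\max}B$ for programs with an unrestricted number of secrets is EXP-complete.*

Table 1 summarises the results. Hardness for three secrets extends to any larger number, by repeating a row.

**Table 1.** Complexity of the refinement orders for programs.

| Order | Two secrets | Fixed number, at least three | Unrestricted |
|---|---|---|---|
| $\sqsubseteq^{\rm prv}$ | in CH | in CH | in CH |
| $\sqsubseteq^{\max}$ | in CH | in CH | EXP-complete |
| $\sqsubseteq^{\rm avg}$ | in CH | EXP-complete | EXP-complete |

### 5.3. Discussion

Our lower bounds concern the worst case, and they do not prevent short arguments for particular families of mechanisms. Moreover, the advantage in Theorem 3 is exponentially small. It cannot be raised to an inverse polynomial unless PSPACE = EXP:

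**Proposition 4.** *For programs with three secrets and total size $S$, the value $\mathrm{Adv}(A,B)$ can be approximated within $\delta$ in space polynomial in $S$ and $1/\delta$.*

## 6. Conclusions

The passage from two secrets to three turns refinement from a comparison of curves into general linear programming. This explains why the classical criterion has no closed-form extension, and it makes exact verification of programs provably intractable. The difficulty persists when both mechanisms are highly private and every binary test favours the same one. On a bounded number of secrets, the max-case order avoids it, which gives a computational reason for using that order.

## Appendix A. Proofs of the Results about Universality

**Proof of Lemma 1.** The $\ell_z$ differ from the $c_z$ by a common function, so we work with the $c_z$. On the line $u=j$, we have $c_{(i,j)}=L(v-i)^2+h_{ij}$ for all $0\le i\le k+1$, including $\mathsf{bot}$ and $\mathsf{top}$. The stated ties now follow from the definitions of $\eta_{ij}$ and $\zeta_{ij}$. For the inequalities we use (1), and $|h_{ij}|\le1/D$ for grid cells.

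At $q_{ij}$ and $q'_{ij}$, the tied cost is at most $L/16+1/2$. Another cell of row $i$ costs at least $L/16+(3/2-1/D)^2-1/D\ge L/16+2$. Every remaining cell costs at least $9L/16-1$.

At $p_{ij}$, one of the two tied cells is a grid cell, so the tied cost is at most $(9/16)^2L+1\le L/2$. A grid cell $(i',j')$ with $i'\in\{i,i+1\}$ and $j'\ne j$ costs at least $1-2/D$ more than $(i',j)$. Every remaining cell costs at least $(23/16)^2L-1\ge2L-1$. □

**Proof of Lemma 2.** *Step 1: witnesses are local.* Let $R$ satisfy (3). By (2) and Lemma 1,

$$\sum_{y,z}R_{y,z}\,\ell_z(y)=\sum_z\ell_z(\beta_z)=\sum_{y,z}R^0_{y,z}\,\ell_z(y)=\sum_y\min_z\ell_z(y).$$

The term in $\theta$ vanishes because $(1,*)$ and $\mathsf{bot}$ tie at $p_*$. Since $R$ is stochastic, $R_{y,z}>0$ only if $z$ attains the minimum, that is, only if $z\in\{\mathrm{lo}(y),\mathrm{hi}(y)\}$. So we can write

$$R_{y,\mathrm{hi}(y)}=R^0_{y,\mathrm{hi}(y)}+\theta t_y,\qquad R_{y,\mathrm{lo}(y)}=R^0_{y,\mathrm{lo}(y)}-\theta t_y .$$

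Such a matrix is a channel iff

$$0\le\theta t_y\le1\ \text{ for bound }y,\qquad|\theta t_y|\le\tfrac12\ \text{ for free }y.\tag{A1}$$

Set $t_{p_*}:=-1$. With $y$ now ranging over $\mathcal Y\cup\{p_*\}$, Equation (3) becomes

$$\sum_{\mathrm{hi}(y)=z}t_y\,\hat y=\sum_{\mathrm{lo}(y)=z}t_y\,\hat y\qquad\text{for all }z.\tag{A2}$$

*Step 2: the grid cells.* Write $\xi_{ij}=t_{p_{ij}}$, $f_{ij}=t_{q_{ij}}+t_{q'_{ij}}$ and $e_{ij}=(t_{q_{ij}}-t_{q'_{ij}})/4$. The two points $q_{ij},q'_{ij}$ together contribute

$$F_{ij}=(f_{ij},\ \zeta_{ij}f_{ij},\ if_{ij}+e_{ij}).$$

Let $f_{ij}$, $e_{ij}$ and $F_{ij}$ be zero for $j\in\{0,n+4\}$. For the cell $(i,j)$, Equation (A2) reads

$$\xi_{i-1,j}\,(1,j,\eta_{i-1,j})+F_{i,j-1}=\xi_{ij}\,(1,j,\eta_{ij})+F_{ij}.$$

Suppose that $f_{i,j-1}=0$. The first coordinate gives $\xi_{i-1,j}-\xi_{ij}=f_{ij}$. If $j<n+4$, the second one gives $jf_{ij}=\zeta_{ij}f_{ij}$, so $f_{ij}=0$ because $\zeta_{ij}\neq j$. By induction on $j$, all the $f_{ij}$ vanish, and $\xi_{ij}=\xi_j$ does not depend on $i$. The third coordinate then gives

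$$e_{ij}=\sum_{j'\le j}\xi_{j'}(\eta_{i-1,j'}-\eta_{ij'}),\qquad t_{q_{ij}}=-t_{q'_{ij}}=2e_{ij}.\tag{A3}$$

The condition $e_{i,n+4}=0$ says that $\sum_j\xi_j\eta_{i-1,j}=\sum_j\xi_j\eta_{ij}$. Conversely, these relations imply (A2) for all grid cells.

*Step 3: the two outer cells.* For $\mathsf{bot}$, Equation (A2) says that $\sum_j\xi_j=\sum_jj\xi_j=\sum_j\xi_j\eta_{0j}=0$. Together with Step 2, this gives $\sum_j\xi_j\eta_{ij}=0$ for all $0\le i\le k$, and the equation for $\mathsf{top}$ follows.

Let $H_i=\sum_jh_{ij}\xi_j$. Given $\sum_j\xi_j=0$, we have $\sum_j\xi_j\eta_{ij}=(H_{i+1}-H_i)/(2L)$. Since $H_1=0$, these sums all vanish iff all the $H_i$ do. Recall that $\xi_*=-1$. Hence the solutions of (A2) correspond bijectively, through (A3), to the vectors $(\xi_j)_{j\in J}$ such that

$$\xi_*=-1,\qquad M(\xi_1,\dots,\xi_n)^{\top}=b,\qquad\sum_j\xi_j=\sum_jj\xi_j=\sum_jj^2\xi_j=0 .$$

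The last three equations determine the spare coordinates uniquely. Indeed, $\xi_s=-\sum_{j\le n+1}Q_s(j)\,\xi_j$, where the $Q_s$ are the quadratic Lagrange polynomials of the three spare indices.

*Step 4: the bounds.* By the above, $R$ is determined by $(\xi_1,\dots,\xi_n)$. This vector is non-negative by (A1), so it lies in $P$.

Conversely, take a point of $P\cap[0,1]^n$. Since $|Q_s(j)|\le D^2$, we get $|\xi_s|\le D^3$ and $\sum_j|\xi_j|\le4D^3$. By (1), $|\eta_{i-1,j}-\eta_{ij}|\le9/8$, so (A3) gives $|t_y|\le9D^3$ for every $y$. As $9\theta D^3\le1/2$, condition (A1) holds. □

**Proof of Lemma 3.** Let $r^0_y=\sum_{z\in\mathcal S}R^0_{y,z}$. If $\mathcal S$ contains both or neither of $\mathsf{bot}$ and $(1,*)$, take $r=r^0$. Otherwise,

$$\sum_{z\in\mathcal S}\beta_z=\sum_yr^0_y\,\hat y\pm\theta\hat p_* .$$

Call a free point *cut* if $\mathcal S$ contains exactly one of its two cells. At such a point $r^0_y=1/2$. Since $9\theta D^2\le1/2$, it suffices to write $\hat p_*$ as a combination of cut points with coefficients at most $9D^2$ in absolute value.

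Suppose first that no point $q_{ij}$ is cut. Then all of row $1$ is on the same side as $(1,*)$, so $p_{0s}$ is cut for the three spare $s$. The coordinates of $\hat p_{0j}=(1,j,\frac12-\frac{j^2}{2L})$ are polynomials of degree at most two in $j$. Hence

$$\hat p_*=3\hat p_{0,n+2}-3\hat p_{0,n+3}+\hat p_{0,n+4}.$$

Suppose now that some $q_{ij}$ is cut, and therefore also $q'_{ij}$. Follow the path that goes from $\mathsf{bot}$ up a spare column to $\mathsf{top}$, and then down column $*$ to $(1,*)$. It crosses only free points of type $p$, and one of them, say $p$, is cut. The abscissa of $p$ is an integer, so it differs from $\zeta_{ij}$ by at least $1/4$. Thus, we can write $\hat p_*=\alpha\hat p+\gamma\hat q_{ij}+\gamma'\hat q'_{ij}$. The three coordinates give

$$|\alpha|\le4D,\qquad|\gamma+\gamma'|\le1+4D,\qquad|\gamma-\gamma'|\le4D+16D^2 .$$

All three coefficients are therefore at most $9D^2$ in absolute value. □

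**Proof of Lemma 4.** If $\rho=0$, take $G_z=0$. Otherwise, separate the cone $\{M\xi\mid\xi\ge0\}$ from the open $\ell_\infty$-ball of radius $\rho$ around $b$. This gives $\omega$ with $\|\omega\|_1=1$, $\omega^\top M\le0$ and $\omega^\top b\ge\rho$.

Let $\kappa_r=\sum_{i=r}^m\omega_i$ for $1\le r\le m$, and $\kappa_r=0$ for all other $r$. Summation by parts, with $h_{1j}=0$, gives

$$\gamma_j:=\frac1{2L}\sum_{r=0}^k\kappa_r(h_{r+1,j}-h_{rj})=\frac1{2L}\sum_{i=1}^m\omega_ih_{i+1,j}.$$

So $\gamma_j\le0$ for $j\le n$, $\gamma_j=0$ for spare $j$, and $\gamma_*\ge\rho/(16D^3)$.

For $0\le i\le k+1$, let $\varphi_{ij}(v)=\sum_{r=i}^k\kappa_r(\eta_{rj}-v)$. Define affine functions by

$$a_{(i,j)}=\varphi_{ij}(v)+\sigma_{ij}(u-j)\quad(1\le i\le k),\qquad a_{\mathsf{top}}=0,\qquad a_{\mathsf{bot}}=\sum_r\kappa_r(r+\tfrac12-v),$$

where the slopes $\sigma_{ij}$ are chosen below. Note that $a_{\mathsf{top}}=\varphi_{k+1,j}$ and $a_{\mathsf{bot}}=\varphi_{0j}-\gamma_j$ for every $j$. Moreover, $\varphi_{ij}$ and $\varphi_{i+1,j}$ agree at $v=\eta_{ij}$. Hence the jump $a_{\mathrm{hi}(y)}(y)-a_{\mathrm{lo}(y)}(y)$ is $0$ at $p_{ij}$ for $i\ge1$, and it is $\gamma_j$ at $p_{0j}$.

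The difference $\delta_{ij}=\varphi_{ij}-\varphi_{i,j+1}$ is a constant, and $|\delta_{ij}|\le D/8$ by (1). Set

$$\sigma_{i1}=0,\qquad\sigma_{i,j+1}=\frac{\delta_{ij}+\sigma_{ij}(\zeta_{ij}-j)}{\zeta_{ij}-j-1}.$$

Then $a_{(i,j)}$ and $a_{(i,j+1)}$ agree on the line $u=\zeta_{ij}$, so the jump is $0$ at $q_{ij}$ and $q'_{ij}$. By (1), $|\sigma_{i,j+1}|\le(1+5/D)|\sigma_{ij}|+D$, whence $|\sigma_{ij}|\le e^5D^2$. It follows that $|a_z|\le150D^3$ on $[0,D]^2$.

Finally, let $G_z=a_z-D^4\ell_z$. Since $D^4/2>300D^3$, Lemma 1 shows that $\max_zG_z(y)$ is attained at $\mathrm{lo}(y)$ or $\mathrm{hi}(y)$. These two cells tie when $y$ is free. When $y$ is bound, $\mathsf{bot}$ attains the maximum, because $\gamma_j\le0$. So $\max_zG_z(y)=\sum_zR^0_{y,z}G_z(y)$ for all $y\in\mathcal Y$, and (2) gives

$$\sum_zG_z(\beta_z)-\sum_y\max_zG_z(\hat y)=\theta\gamma_*\ge\frac\rho{16D^7}.$$

On $[0,D]^2$ we have $|\ell_z|\le9D^4$, so $|G_z|\le10D^8$ there. This bounds the coefficients of $G_z$ as claimed. □

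**Proof of Theorem 1.** The bound on the number of outputs follows by counting points and cells. The coordinates of the points are affine in $(M,b)$, and $R^0$ is fixed. So the entries of $A$ and $B$ are affine in $(M,b)$.

The rows of both matrices sum to one, because $\sum_z\beta_z=\sum_y\hat y=|\mathcal Y|(1,\bar u,\bar v)$. The entries of $|\mathcal Y|A$ lie in $[1-\varepsilon/4,1+\varepsilon/4]$, so $A$ is a channel and satisfies $\varepsilon$-LDP. By Lemma 3, each column of $B$ is a non-negative combination of columns of $A$. Hence $B$ is also a channel satisfying $\varepsilon$-LDP, and the same lemma gives $A\sqsubseteq^{\rm bin}B$. This proves item 1. Item 2 is Lemma 2.

For item 3, let $E$ bound the absolute values of the entries of $\Lambda^{-1}$, and let $\mathbf e_x$ be the unit vector of the secret $x$. Define

$$g(z,x)=\frac12+\frac{G_z(\Lambda^{-1}\mathbf e_x)}{60D^8E}\ \in[0,1].$$

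For every channel $C$ on the three secrets,

$$V_g[\pi^u,C]=\frac12+\frac1{180D^8E}\sum_y\max_zG_z(\Lambda^{-1}C_y).\tag{A4}$$

By Lemma 4, $\mathrm{Adv}(A,B)\ge\rho/(2880D^{15}E)$. Since $|\mathcal Y|\le3D^2$, we may take $E=3D^2(1/\lambda+D)\le15D^3/\varepsilon$. The claim follows from $D^2\ge2^{20}$. □

## Appendix B. Proofs of the Results about Matrices

In the lower bounds we may decrease $\varepsilon$, so we assume that it is rational and at most $1$. We will use the following standard encoding of circuits.

**Lemma A1.** *Let a circuit consist of constants and binary NOR gates. There is a system of equations, each saying that at most three distinct variables sum to $1$, with the following property. If the circuit outputs $1$, the system has a solution in $\{0,1\}$. Otherwise it has no non-negative solution. Each equation is computed from a single gate.*

**Proof.** For each gate $a$, impose $a+\bar a=1$. For a constant, add $a=1$ or $\bar a=1$ according to its value. For the output gate, add $a=1$. For $a=\mathrm{NOR}(b,c)$, add

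$$a+b+a'=1,\qquad a+c+a''=1,\qquad\bar b+a''+a'''=1,$$

with fresh variables $a',a'',a'''$. In a non-negative solution, $b=1$ or $c=1$ forces $a=0$. If $b=c=0$, then $\bar b=1$, so $a''=0$ and $a=1$. By induction, all gates take their true values. Conversely, the true values extend to $a',a'',a'''\in\{0,1\}$. □

**Proof of Corollary 2.** The existence of a witness is a linear feasibility problem of polynomial dimensions, which gives both upper bounds. Circuit evaluation is P-complete [26]. Applying Lemma A1 and then Theorem 1 reduces it to our problem in logarithmic space.

Now consider a general system $M\xi=b$, $\xi\ge0$. After clearing denominators, its entries are integers. Let $\Delta=\prod_i(1+|b_i|+\sum_j|M_{ij}|)$, which bounds all minors of $(M\mid b)$. By Cramer's rule, a feasible system has a basic solution with entries at most $\Delta$. Thus, the system $(M/\Delta,\ b/\Delta^2)$ has entries in $[-1,1]$, and it has a solution in $[0,1]^n$ if the original system is feasible, and no non-negative solution otherwise. Apply Theorem 1. The whole reduction is strongly polynomial. □

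**Proof of Proposition 1.** For two secrets, Blackwell's theorem [4] says that $A\sqsubseteq^{\rm avg}B$ iff

$$\sum_y|aA_{1,y}-a'A_{2,y}|\ \ge\ \sum_z|aB_{1,z}-a'B_{2,z}|\qquad\text{for all }a,a'\ge0 .$$

On the segment $a+a'=1$, the left side is piecewise affine, the right side is convex, and the two agree at the endpoints. So it suffices to test the breakpoints of the left side, which up to scaling are the pairs $(a,a')=(A_{2,y},A_{1,y})$.

By Carathéodory's theorem, $A\sqsubseteq^{\max}B$ iff each $B_z$ lies in the cone of at most $|\mathcal X|$ linearly independent columns of $A$. For fixed $|\mathcal X|$, Cramer's rule expresses the latter condition by a fixed Boolean combination of polynomial inequalities.

Finally, $A\sqsubseteq^{\rm prv}B$ iff for all $x,x',z$ there is $y$ with $A_{x,y}+A_{x',y}>0$ and

$$B_{x,z}A_{x',y}\le B_{x',z}A_{x,y}\quad\text{or}\quad B_{x,z}A_{x,y}\le B_{x',z}A_{x',y}.$$

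Each of these conditions is a criterion of constant depth and polynomial size. □

**Proof of Theorem 2.** For $(\alpha,\alpha')\in[0,1]^2$, consider the following system in non-negative variables, where $1\le i\le l$:

$$\xi_0=\alpha,\qquad\tfrac12\xi_i+a_i=\xi_{i-1},\qquad\tfrac12\xi_i+a'_i+\xi_{i-1}=1,\qquad\sum_{i=1}^l4^{-i}\xi_i-a_0=\alpha' .$$

Its coefficients lie in $[-1,1]$, and all its solutions have entries in $[0,1]$. The middle equations say that $\xi_i\le T(\xi_{i-1})$, where $T(\xi)=2\min(\xi,1-\xi)$. So the system is feasible iff $\alpha'\le f_l(\alpha)$, where

$$f_0=0,\qquad f_l(\alpha)=\tfrac14\max_{0\le\xi\le T(\alpha)}\big(\xi+f_{l-1}(\xi)\big).$$

We claim that $f_l$ is the piecewise linear interpolant of $\alpha(1-\alpha)$ at the multiples of $2^{-l}$. By induction, $\xi+f_{l-1}(\xi)$ interpolates the increasing function $2\xi-\xi^2$, so the maximum is attained at $\xi=T(\alpha)$. The claim follows because $(2T(\alpha)-T(\alpha)^2)/4=\alpha(1-\alpha)$, and $T$ maps dyadic intervals of order $l$ affinely onto dyadic intervals of order $l-1$. Hence the boundary of the feasible region in $(0,1)^2$ contains segments of $2^l$ distinct lines.

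Apply Theorem 1 and pad with zero columns. For some $l=\Omega(\sqrt N)$, we obtain admissible pairs $A,B$ with $N$ outputs whose entries are affine in $(\alpha,\alpha')$. On them, the criterion accepts exactly the feasible region.

Once the values of the sign gates of depth at most $t$ are fixed, each gate of depth at most $t$ is a polynomial in $(\alpha,\alpha')$ of degree at most $s^t$. The sign gates of depth $t+1$ test at most $s$ such polynomials. For an absolute constant $C$, any $s$ bivariate polynomials of degree at most $e$ take at most $(Cse)^2$ sign vectors [25]. So the sign gates take at most $(Cs^\tau)^{2\tau}$ joint values in total.

Let $\Pi$ be the product of all the non-zero polynomials that are ever tested. Its degree is at most $s^{\tau+1}(Cs^\tau)^{2\tau}$. By induction on the depth, all sign gates are locally constant outside the zero set of $\Pi$. Therefore $\Pi$ vanishes on each of the $2^l$ lines, and $2^l\le\deg\Pi$. Taking logarithms gives $l=O(\tau^2\log s)$. □

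## Appendix C. Proofs of the Results about Programs

We first need hard linear systems that are either feasible or noticeably infeasible.

**Lemma A2.** *For every language in EXP, one can associate with each input $w$ a system $(M,b)$ of dimensions $2^{\mathrm{poly}(|w|)}$ such that:*

1. *The dimensions are computable in polynomial time from $w$. The entries are dyadic numbers in $[-1,1]$, computable in polynomial time from $w$ and their indices.*
2. *If $w$ is in the language, then $P\cap[0,1]^n\ne\emptyset$.*
3. *Otherwise, $\rho\ge2^{-\mathrm{poly}(|w|)}$.*

**Proof.** We use the theorem of Feige and Kilian [20]: every language in EXP has a polynomial-time referee, with private coins, who privately questions a yes-prover and a no-prover for polynomially many rounds. If $w$ is in the language, some randomised strategy of the yes-prover makes the referee accept with probability at least $2/3$ against every opponent. Otherwise, some randomised strategy of the no-prover keeps this probability at most $1/3$ against every opponent. By padding, all messages have a fixed length and each prover is questioned $T$ times.

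We write the game in sequence form [21,22]. A *history* of a prover is a sequence $q_1a_1\dots q_ta_t$ of questions and answers, and it is *full* if $t=T$. A *plan* is a non-negative function $r$ on histories with

$$r(\emptyset)=1,\qquad\sum_ar(\mu qa)=r(\mu)\quad\text{for all }q\text{ and all non-full }\mu.\tag{A5}$$

Plans take values in $[0,1]$. They are exactly the functions that give, for some randomised strategy, the probability of producing the answers of a history when asked its questions.

Let $c$ be a coin string, and let $\mu,\nu$ be full histories of the yes-prover and the no-prover. Set $U(c,\mu,\nu)=2^{-|c|}$ if the referee, on these coins and answers, asks these questions and accepts. Set $U(c,\mu,\nu)=0$ otherwise. Plans $r$ and $s$ lead to acceptance with probability $\sum_{c,\mu,\nu}U(c,\mu,\nu)\,r(\mu)s(\nu)$.

Our system has non-negative variables $r,r_c,v,e,e_0$. It consists of (A5) and

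$$r_c(\mu)=r(\mu),\qquad v(\nu)=\sum_{c,\mu}U(c,\mu,\nu)\,r_c(\mu)\qquad(\mu,\nu\text{ full}),$$
$$v(\nu)=\sum_qv(\nu q),\qquad v(\nu q)+e(\nu qa)=v(\nu qa)\qquad(\nu\text{ not full}),$$
$$v(\emptyset)-e_0=5/8 .$$

The copies $r_c$ make each coefficient computable in polynomial time. Unused indices give zero rows and columns. This proves item 1.

For item 2, let $r$ be the plan of the good yes-prover, and set $v(\nu q)=\min_av(\nu qa)$. By backward induction, $v(\nu)$ is the minimum, over no-provers who follow $\nu$, of the probability that $\nu$ occurs and the referee accepts. So all variables lie in $[0,1]$, and $v(\emptyset)\ge2/3$.

For item 3, let $K$ be the number of variables, and suppose that a non-negative assignment satisfies every equation up to $\delta$. For each $\mu$ and $q$, normalise the numbers $r(\mu qa)$ to a distribution on answers, chosen arbitrarily if they all vanish. These distributions define a plan $r'$. By induction on the length of histories, $|r-r'|\le(T+1)\delta\le K\delta$. Hence, for full $\nu$,

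$$v(\nu)\le\sum_{c,\mu}U(c,\mu,\nu)\,r'(\mu)+3K^2\delta .$$

Let $s$ be the plan of the good no-prover. For $\nu$ not full,

$$s(\nu)v(\nu)\le\delta+\sum_{q,a}s(\nu qa)\,v(\nu q)\le\delta+\sum_{q,a}s(\nu qa)\big(v(\nu qa)+\delta\big).$$

Summing over the tree of histories gives

$$\tfrac58-\delta\le v(\emptyset)\le\sum_{\nu\text{ full}}s(\nu)v(\nu)+2K\delta\le\tfrac13+3K^3\delta+2K\delta .$$

Therefore $\delta\ge1/(21K^3)$. □

**Proof of Theorem 3.** In exponential time we can compute both matrices, by enumerating secrets and coins, and solve the linear program. So the problem is in EXP.

For hardness, assume $\varepsilon\le1$ and apply the construction of Section 3.2 to the system of Lemma A2. Now $D=2^{\mathrm{poly}(|w|)}$. Each $\hat y$ is a dyadic vector computable in polynomial time from the indices of $y$. The same holds for $\beta_z$ when $z$ is a grid cell, since (2) then has at most seven terms. It also holds for $\mathsf{bot}$ and $\mathsf{top}$: rows $1$ and $k$ of $h$ vanish, so these two sums have closed forms in terms of sums of $1$, $j$ and $j^2$.

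We replace $\Lambda$ by a map that does not need the centroid. Let $\lambda$ be the power of two in $(\varepsilon/(8D),\ \varepsilon/(4D)]$, and let

$$\Lambda'(a,u,v)=\tfrac1{4D}(a,\ a+\lambda u,\ a+\lambda v).$$

By Lemma 3, each $\beta_z$ is a non-negative combination of the $\hat y$. Its first coordinate is at most $D$. So all the vectors $\Lambda'\hat y$ and $\Lambda'\beta_z$ have entries in $[0,1/2]$. In each of them, every entry lies between the first entry and $1+\varepsilon/4$ times the first entry.

Give names of $l=O(\log D)$ bits to the points and the cells. On the secret $x$, the two programs draw a uniform string of $l$ bits and proceed as follows.

- If the string names $y\in\mathcal Y$, then $A$ outputs $y$ with probability $(\Lambda'\hat y)_x$.
- If the string names $z\in\mathcal Z$, then $B$ outputs $z$ with probability $(\Lambda'\beta_z)_x$.
- In all other cases, the output is $\bot$.

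These probabilities are dyadic with polynomially many bits, so they are sampled exactly by comparison with fresh coins. Both programs have polynomial size.

With $\Lambda''=2^{-l}\Lambda'$, the columns other than $\bot$ are $\Lambda''\hat y$ and $\Lambda''\beta_z$. The column $\bot$ is the same in both programs, because $\sum_z\beta_z=\sum_y\hat y$. Its entries are at least $1/2$ and differ by at most $\varepsilon/8$. So both programs satisfy $\varepsilon$-LDP. Lemma 3 gives $A\sqsubseteq^{\rm bin}B$, by setting $r_\bot=\mathbf 1[\bot\in\mathcal S]$.

If $w$ is in the language, Lemma 2 gives a solution of (3), which we extend to a witness by sending $\bot$ to $\bot$. Otherwise, use (A4) with $\Lambda''$ in place of $\Lambda$. The entries of its inverse are bounded by $D^{O(1)}$, and the columns $\bot$ contribute equally to the two vulnerabilities. By Lemma 4,

$$\mathrm{Adv}(A,B)\ge\rho/D^{O(1)}\ge2^{-\mathrm{poly}(|w|)}.$$

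Adding unused gates makes this at least $2^{-S}$. □

**Proof of Proposition 2.** Up to a power of two, the matrix entries of a program are #P functions. In the proof of Proposition 1, the conditions for $\sqsubseteq^{\max}$ and $\sqsubseteq^{\rm prv}$ have the form $\forall\exists$, over strings of polynomial length, followed by a test on a bounded number of entries. The condition for two secrets is a universally quantified comparison of two sums, whose terms are computable with a #P oracle. All of these lie in CH. □

**Proof of Proposition 3.** Membership follows as in Theorem 3. Evaluating a circuit of exponential size, whose gates are described by a small circuit, is EXP-complete [26]. Apply Lemma A1 to such a circuit. The secrets are the resulting equations, together with one extra secret $x_0$; unused input strings are treated as $x_0$.

On an equation, $A$ outputs each of its variables with probability $1/4$, and $\bot$ with the remaining probability. On $x_0$, it outputs $\bot$. The program $B$ outputs a bit, which is $1$ with probability $1/4$ on an equation and with probability $0$ on $x_0$.

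If $A\sqsubseteq^{\max}B$, then $B_1=Ar$ for some $r\ge0$. The row $x_0$ forces $r_\bot=0$, and the other rows say that $r$ solves the system. Conversely, a solution in $\{0,1\}$, extended by $r_\bot=0$, is a deterministic post-processing from $A$ to $B$. So $A\sqsubseteq^{\max}B$ iff the circuit outputs $1$. □

**Proof of Proposition 4.** Divide the simplex on three secrets by a grid into $O(\delta^{-2})$ pieces of $\ell_1$-diameter at most $\delta$. In each channel, add up the columns whose normalisations fall in the same piece. The merged matrices can be computed in the stated space.

For $0\le g\le1$, the function $c\mapsto\frac13\max_w\sum_xc_xg(w,x)$ is positively homogeneous, convex and $\frac13$-Lipschitz in $\ell_1$. The columns have total mass $3$. So merging lowers each vulnerability by an amount in $[0,\delta]$, and it changes $\mathrm{Adv}$ by at most $\delta$.

For explicit matrices, we may take one action for each output $z$ of $B$, played at that output, since discarding actions cannot raise the vulnerability of $A$. Then $\mathrm{Adv}(A,B)$ is the maximum of $\frac13\big(\sum_{x,z}B_{x,z}\,g(z,x)-\sum_ya_y\big)$, subject to $0\le g\le1$ and $a_y\ge\sum_xA_{x,y}\,g(z,x)$ for all $y,z$. This is a linear program of size polynomial in $S$ and $1/\delta$. □
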